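# When Can Depth Replace Step Size in Geometry-Preserving Neural Architectures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual architectures on a manifold keep their hidden states feasible by applying a projection or an exponential map after each short increment. We ask whether depth compensates for a bound on the increments, in the sense of uniform approximation. Layers may be arbitrary continuous maps, and in particular need not be invertible. On every compact noncontractible manifold of dimension at least two, with or without boundary, the answer is no. For every small $R$, some single layer of step less than $R$ lies at positive distance from all networks with steps at most $R-CR^2$, whatever their depth and width. On closed manifolds with infinite fundamental group, no reduction of the step is possible. The obstruction is invisible to homotopy and to the $L^2$ norm. It arises because suitable targets force one layer to do all of the folding, and on closed manifolds this is true of a generic target homotopic to the identity. In contrast, on every compact contractible manifold of dimension other than four, including those that are not balls, every continuous self-map is a finite composition of arbitrarily small steps.

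## 1 Introduction

Rotations, directions and obstacle-free configurations form manifolds, and a network that predicts them should respect this constraint. Elamvazhuthi et al. (2026) call an architecture *intermediate-augmented* (IAA) if all of its hidden states lie on the constraint manifold $M\subset\mathbb R^D$. They consider the projected and exponential layers
$$
x\mapsto P_M\bigl(x+v(x)\bigr),\qquad x\mapsto \exp_x\bigl(P_{T_xM}v(x)\bigr), \tag{1}
$$
where the increment $v=\Delta t\,f_\theta$ is a neural network. There is a geometric reason to keep $v$ short: the projection is guaranteed to be single-valued only within the reach of $M$. The neural ODE viewpoint suggests that this costs nothing, because a flow can be cut into short pieces. A layer, however, can fold $M$ onto itself, and later layers cannot separate the inputs it has identified. This leads to our question: *can many short layers do the work of one longer layer?*

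**Problem formulation.** Let $M$ be a compact, connected, smooth Riemannian $d$-manifold, possibly with boundary. A *layer* is a continuous map $g:M\to M$, and
$$
\operatorname{step}(g)=\max_{x\in M}d_M(x,g(x)).
$$
Let
$$
\mathcal N_\delta=\{g_L\circ\cdots\circ g_1 : L\ge1,\ \operatorname{step}(g_\ell)\le\delta\text{ for all }\ell\}.
$$
We study how the uniform closure $\overline{\mathcal N_\delta}$ depends on $\delta$. Depth, width and Lipschitz constants are unrestricted. As in (1), the state passed between layers is a point of $M$.

**Contributions.**

**(1) Noncontractible manifolds.** If $d\ge2$, arbitrary depth saves at most $O(R^2)$ of a step $R$ in the worst case (Theorem 2.1). This applies to both architectures in (1) (Corollary 2.2). It fails on the circle (Proposition 2.4).

**(2) Generic targets are indecomposable.** On a closed manifold with $d\ge2$, the folding performed by a generic map homotopic to the identity cannot be shared between two factors, even approximately (Theorem 2.3).

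**(3) Contractible manifolds.** If $d\ne4$, then $\mathcal N_\delta=C(M,M)$ for every $\delta>0$ (Theorem 3.1). Thus, for $d\ne1,4$, depth replaces step size exactly when $M$ is contractible.

**Related work and comparison.** Exponential layers appear in Katsman et al. (2023). Elamvazhuthi et al. (2026) prove that flow maps are $L^2$-dense in the measurable self-maps of $M$ when $d\ge2$. Hence every $\mathcal N_\delta$ is $L^2$-dense. Their obstruction to uniform approximation, like that of Kratsios and Papon (2022), is the homotopy class of the target. Our targets are homotopic to the identity and arbitrarily close to it.

Hardt and Ma (2017) and Bartlett, Evans and Long (2018) factor invertible Euclidean maps into near-identity layers. Other lower bounds that hold at every depth restrict how a layer can fold. They use invertibility (Dupont et al., 2019), the absence of critical points (Kuehn et al., 2026), or the preservation of linking numbers, which general residual layers evade (Ren and Lim, 2026). Our layers can fold arbitrarily.

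Several ideas in the proofs have precedents. Our way of propagating identifications between sheets is modelled on the link between primitive monodromy and indecomposability in Ritt (1922). Components of double point sets obstruct approximation by embeddings in Melikhov (2004). Our pleats resemble the wrinkles of Eliashberg and Mishachev (1997). Theorem 3.1 uses a decomposition theorem of Ancel and Guilbault (1995), together with their idea of compressing a contractible manifold toward a wild arc.

**Notation.** The space $C(M,M)$ carries the uniform topology. A *closed* manifold is compact and has no boundary. Further conventions are collected in Appendix A.

## 2 Intermediate Augmented Architectures on Noncontractible Manifolds

Our main result says that the classes $\overline{\mathcal N_\delta}$ keep shrinking as $\delta\downarrow0$, and locates the loss to first order.

**Theorem 2.1.** *Suppose that $d\ge2$ and that $M$ is not contractible. There are $C,R_0>0$ such that, for every $R\in(0,R_0)$, some nonempty open set $\mathcal V\subset C(M,M)$ of layers of step less than $R$ satisfies*
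$$
\mathcal V\cap\mathcal N_\delta=\varnothing,\qquad \delta=R-CR^2 .
$$
*If $M$ is closed and $\pi_1(M)$ is infinite, such a set exists for each $\delta<R$.*

**Proof sketch.** First, we cover the target map with many small overlapping folds. A partial composition of an approximating network has then made either all of these folds or none. Hence one layer makes them all. Second, we design the target to identify points almost $2R$ apart. The folding layer identifies only states at most $2\delta$ apart, so the hidden representation must contract distances by about $\delta/R$. Third, a homological argument rules out achieving this by stretching small regions into long filaments. Finally, iterating a contracting map homotopic to the identity shows that $M$ is contractible. The full proof is in Appendix B.1.

The theorem transfers directly to neural layers.

**Corollary 2.2.** *Let $M\subset\mathbb R^D$ be as in Theorem 2.1, with the induced metric, and let the increments range over a class dense in $C(M,\mathbb R^D)$. There is $C'>0$ with the following property. For all small $R$, some one-layer projected IAA with $\|v\|_\infty<R$ has positive uniform distance from the set of all projected IAAs with increments bounded by $R-C'R^2$. If $M$ is closed, the same holds for exponential IAAs.*

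The proof is in Appendix B.2. Examples include $S^2$, $\mathrm{SO}(3)$, and smooth planar domains with at least one interior obstacle.

The first step of the proof sketch applies to typical targets.

**Theorem 2.3.** *Let $M$ be closed with $d\ge2$, and let $\mathcal I\subset C(M,M)$ be the homotopy class of the identity. For every $\eta>0$ there is an open dense set $\mathcal G_\eta\subset\mathcal I$ such that, if $G,H\in C(M,M)$ and $G\circ H\in\mathcal G_\eta$, at least one of the following holds:*

1. *every fibre of $H$ has diameter less than $\eta$;*
2. *every fibre $G^{-1}(y)$ lies in one component of $G^{-1}(B(y,\eta))$.*

*Consequently, for a dense $G_\delta$ set of $F\in\mathcal I$, in every factorization $F=G\circ H$ either $H$ is a homeomorphism or $G$ has connected fibres.*

The proof is in Appendix B.3. In dimension one, folds can be made one at a time, and the conclusion of Theorem 2.1 fails.

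**Proposition 2.4.** *On the unit circle, $\overline{\mathcal N_\delta}$ is the same for all $\delta\in(0,\pi)$.*

The proof is in Appendix B.4.

## 3 Intermediate Augmented Architectures on Contractible Manifolds

On a ball, a network can shrink the whole domain, apply a miniature copy of the target, and expand again. This covers the disk and the sphere with one cap removed. In higher dimensions there are compact contractible manifolds that are not balls and have no radial shrinking. A network can shrink them nevertheless, because consecutive hidden representations need only be close and need not be isotopic.

**Theorem 3.1.** *Suppose that $M$ is contractible and $d\ne4$, or that $M$ is homeomorphic to a ball. Then $\mathcal N_\delta=C(M,M)$ for every $\delta>0$.*

The proof is in Appendix B.5. Replacing each layer by a close neural layer shows that projected IAAs on these manifolds are uniformly universal under any positive bound on the increments. Theorems 2.1 and 3.1 together give a characterization.

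**Corollary 3.2.** *For $d\ne1,4$, the following are equivalent:*

1. *$M$ is contractible;*
2. *$\overline{\mathcal N_\delta}$ is independent of $\delta$ for all sufficiently small $\delta>0$;*
3. *$\mathcal N_\delta=C(M,M)$ for all $\delta>0$.*

## 4 Conclusion

On a noncontractible manifold of dimension at least two, a bound on the increments limits uniform approximation in a way that depth and width cannot repair. On contractible manifolds of dimension other than four, it imposes no limit. We have not decided the case of contractible $4$-manifolds that are not balls, or whether the term $CR^2$ can always be removed. The error floor in Corollary 2.2 is positive, but we have not estimated its size.

## References

- F. Ancel and C. Guilbault. Compact contractible $n$-manifolds have arc spines ($n\ge5$). *Pacific J. Math.* 168, 1995.
- P. Bartlett, S. Evans and P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.
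- M. Brown. A proof of the generalized Schoenflies theorem. *Bull. Amer. Math. Soc.* 66, 1960.
- J. Cannon. Shrinking cell-like decompositions of manifolds. Codimension three. *Ann. of Math.* 110, 1979.
- P. Conner and E. Floyd. *Differentiable Periodic Maps.* Springer, 1964.
- E. Dupont, A. Doucet and Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.
- K. Elamvazhuthi, S. Biswal, K. Rosenblum, A. Katyal, T. Qu, G. Ma and R. Sonthalia. Geometry-preserving neural architectures on manifolds with boundary. arXiv:2602.03082, 2026.
- Y. Eliashberg and N. Mishachev. Wrinkling of smooth mappings and its applications I. *Invent. Math.* 130, 1997.
- M. Freedman. The topology of four-dimensional manifolds. *J. Differential Geom.* 17, 1982.
- M. Hardt and T. Ma. Identity matters in deep learning. *ICLR*, 2017.
- I. Katsman et al. Riemannian residual neural networks. *NeurIPS*, 2023.
- A. Kratsios and L. Papon. Universal approximation theorems for differentiable geometric deep learning. *JMLR* 23, 2022.
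- C. Kuehn, S.-V. Kuntz and T. Wöhrer. Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591, 2026.
- S. Melikhov. Sphere eversions and realization of mappings. *Proc. Steklov Inst. Math.* 247, 2004.
- M. Newman. The engulfing theorem for topological manifolds. *Ann. of Math.* 84, 1966.
- J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- J. Ritt. Prime and composite polynomials. *Trans. Amer. Math. Soc.* 23, 1922.
- C. Rourke and B. Sanderson. *Introduction to Piecewise-Linear Topology.* Springer, 1972.
- L. Siebenmann. Approximating cellular maps by homeomorphisms. *Topology* 11, 1972.

## A Notation

Extend $M$ to a closed connected Riemannian $d$-manifold $N$, with $N=M$ if $M$ is closed. The distance $\operatorname{dist}$, open balls $B(y,r)$ and open neighbourhoods $S^\eta$ are taken in $N$. Distance to the empty set is infinite. We always take $(2d+10)R$ smaller than the convexity radius of $N$.

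A map from a compact subset of $N$ into $N$ that moves points by at most $\delta\le R$ extends to $N$ with the same bound. To see this, extend the vector field $\log_xg(x)$ by Tietze's theorem and truncate its length.

Homology groups $\mathsf H_k$ and degrees have coefficients in $\mathbb Z/2$. For a map $H$ between $d$-manifolds and an open set $U$ with compact closure in the interior of its domain, put
$$
[U]_H=\{p\notin H(\partial U):\deg(H,U,p)=1\}.
$$
This is an open subset of $H(U)$ whose boundary lies in $H(\partial U)$. The product formula for degrees reads
$$
\deg(GH,U,y)=\deg(G,[U]_H,y),\qquad y\notin GH(\partial U). \tag{2}
$$
In particular, if the left side is $1$, then $G^{-1}(y)$ meets $[U]_H$.

## B Proofs

### B.1 Proof of Theorem 2.1

We begin with the result that singles out one layer. Alternative (I) says that $H$ has not started folding, and (II) says that it has finished.

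**Proposition B.1.** *Let $d\ge2$ and let $F_0:M\to\operatorname{int}M$ be continuous. Assume one of the following:*

- *(i) $M$ is closed, $F_0$ is homotopic to the identity, and $Y=M$;*
- *(ii) $\operatorname{step}(F_0)<R$ and $Y=\{y\in M:\operatorname{dist}(y,\partial M)>5R\}$.*

*For every $\eta>0$ there is a nonempty open set $\mathcal V\subset C(M,M)$ of maps within $\eta$ of $F_0$ with the following property. If $H:M\to M$ and $G:N\to N$ are continuous and $GH\in\mathcal V$, then at least one of these holds:*

- *(I) For every open $U$ with $\overline U\subset\operatorname{int}M$ and every $x\in M$ with $\operatorname{dist}(F_0(x),F_0(\partial U))>\eta$,*
$$\deg(H,U,H(x))=\mathbf 1_U(x).$$
- *(II) Write $S^*=H(M)\cap G^{-1}(S)$. Then $Y^*$ is open in $N$ and $G(Y^*)=Y$. For each connected $S\subset Y$, the set $S^*$ lies in a connected open subset of $N$ contained in $(S^\eta)^*$.*

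*Proof.* **Step 1: the set $\mathcal V$.** Choose $r>0$ so that $10r$ is less than $\eta$, the convexity radius and $\operatorname{dist}(F_0(M),\partial M)$. In case (ii), also require $10r<R-\operatorname{step}(F_0)$. Choose $s>0$ so that $F_0$ varies by less than $r/100$ between points at $d_M$-distance less than $4s$. Choose distinct $c_1,\dots,c_m\in\operatorname{int}M$ so that every point of $M$ is at $d_M$-distance less than $s$ from at least two of them.

Perturb $F_0$ by less than $r/50$ to a map $F_1$ that has a constant value $y_j$ on a small closed ball $U_j$ about $c_j$. We take the $U_j\subset\operatorname{int}M$ disjoint and of diameter less than $s$, and arrange that $\operatorname{dist}(y_i,y_j)\notin\{0,r\}$ for $i\ne j$. Then $F_1$ varies by less than $r/20$ over distances less than $4s$.

Identify $(U_j,c_j)$ with $(\{v\in T_{y_j}N:|v|\le2r\},0)$. Set $F=F_1$ on $P=M\setminus\bigcup_j\operatorname{int}U_j$, and
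$$
F(v)=\exp_{y_j}\Bigl(\min\{|v|,\,2r-|v|\}\frac v{|v|}\Bigr)\quad\text{on }U_j,
$$
with $F(c_j)=y_j$. Each radius of $U_j$ runs out along a geodesic of length $r$ and back. The inner ball $T_j=\{|v|<r\}$ maps homeomorphically onto $B(y_j,r)$. We record the following fact.

**(a)** If $x\in P$ and $d_M(x,c_j)<3s$, then $x$ is joined to $\partial U_j$ by a path whose $F$-image lies in $B(y_j,r/20)$.

Indeed, take a short path toward $c_j$ and reroute it along the spheres $\partial U_i$. These are connected because $d\ge2$.

Choose $0<\varepsilon<r/1000$ so that each $\operatorname{dist}(y_i,y_j)$, $i\neq j$, differs from both $0$ and $r$ by more than $10\varepsilon$. Let $\mathcal V$ be the open $\varepsilon$-ball about $F$. Its members are within $2r$ of $F_0$.

**Step 2: sheets.** Suppose $GH\in\mathcal V$. Put $\sigma_j=H\circ(F|_{T_j})^{-1}$, so that $G\sigma_j$ moves points by less than $\varepsilon$. Let $W_j$ be the component of $G^{-1}(B(y_j,r-\varepsilon))$ containing $H(c_j)$. The definition gives:

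**(b)** If a path has $F$-image in $B(y_j,r-2\varepsilon)$ and $H$ sends one of its points into $W_j$, then $H$ sends the whole path into $W_j$.

Since $\deg(GH,T_j,y_j)=1$, formula (2) gives a point of $[T_j]_H\cap G^{-1}(y_j)$. It lies in $\sigma_j(B(y_j,\varepsilon))\subset W_j$. The connected set $W_j$ misses $H(\partial T_j)$, so
$$
W_j\subset[T_j]_H\subset H(T_j). \tag{3}
$$
Write $B_j=B(y_j,r-5\varepsilon)$. We obtain:

**(c)** For $y\in B_j$, all points of $W_j\cap G^{-1}(B(y,\varepsilon))$ lie in one component of $G^{-1}(B(y,3\varepsilon))$.

Indeed, by (3) they all lie in $\sigma_j(B(y,2\varepsilon))$.

**Step 3: all or none.** Call $j$ *merged* if $H(\partial U_j)$ meets $W_j$. By (b), it is then contained in $W_j$. We claim:

**(d)** If $i\ne j$, $\operatorname{dist}(y_i,y_j)<r$, and $H(\partial U_i)$ meets $W_j$, then $H(c_i)\in W_j$ and $i$ is merged.

First, (b) gives $H(\partial U_i)\subset W_j$. The radius of $U_i$ pointing toward $y_j$ has $F$-image in $B(y_j,r-10\varepsilon)$, so $H$ sends it into $W_j$. By (c) with $y=y_i$, the images of its endpoints lie in one component of $G^{-1}(B(y_i,3\varepsilon))$. One of these images is $H(c_i)$, so both lie in $W_i$. This proves (d).

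If $j$ is merged and $d_M(c_i,c_j)<2s$, then (a), (b) and (d) show that $i$ is merged and
$$
H(c_i)\in W_j. \tag{4}
$$
Since $M$ is connected, either all indices are merged or none is.

**Step 4: if no index is merged, then (I) holds.** We first show that $H^{-1}(H(c_j))\subset T_j$. Suppose $H(x)=H(c_j)$ with $x\notin T_j$. Then $F(x)\in B(y_j,2\varepsilon)$. Each of the three possible cases produces a merged index.

- If $x\in U_j$, follow the radius outward to $\partial U_j$. By (b), $j$ is merged.
- If $x\in U_i$ with $i\ne j$, the choice of $\varepsilon$ forces $10\varepsilon<\operatorname{dist}(y_i,y_j)<r-10\varepsilon$. The radius through $x$ then has $F$-image in $B(y_j,r-6\varepsilon)$. By (b) and (d), $i$ is merged.
- If $x\in P$, choose $i\ne j$ with $d_M(x,c_i)<s$. By (a), (b) and (d), $i$ is merged.

Now let $U$ and $x$ be as in (I). Join $x$ to some $c_j$ by a path of length less than $s$, and let $\Gamma$ be the union of this path and $U_j$. Since $\eta>10r$, the sets $GH(\Gamma)$ and $GH(\partial U)$ are disjoint. Hence $\Gamma$ misses $\partial U$ and $H(\Gamma)$ misses $H(\partial U)$. Therefore
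$$
\deg(H,U,H(x))=\deg(H,U,H(c_j))=\mathbf 1_U(x),
$$
where the last equality uses (3) and the inclusion just proved.

**Step 5: if all indices are merged, then (II) holds.** For $y\in B_i\cap B_j$, declare $(y,i)\sim(y,j)$ if $\sigma_i(y)\in W_j$. By (c), this holds exactly when $\sigma_i(y)$ and $\sigma_j(y)$ lie in one component of $G^{-1}(B(y,3\varepsilon))$. So $\sim$ is an equivalence relation. By (b), it holds on all of the convex set $B_i\cap B_j$ or on none of it.

Gluing the balls $B_j$ accordingly gives a Hausdorff manifold $E$ and a local homeomorphism $\pi:E\to N$. By (4), the formula
$$
\widehat F(x)=[F_1(x),j]\qquad\text{for }d_M(x,c_j)<s
$$
defines a continuous lift of $F_1$. The $j$th ball contains $\widehat F(c_j)$, so $E$ is connected.

Fix $y\in Y$. We claim that $y\in F_1(M)$ and that $\pi$ is injective over $B(y,r)$.

In case (ii), put $\Omega=B(y,4R)$ and $B=B(y,3R)$. Then $F_1(\partial\Omega)$ misses $B$, and $\deg(F_1,\Omega,y)=1$. By (2), some component $E_0$ of $\pi^{-1}(B)$ lies in $[\Omega]_{\widehat F}$, hence in a compact set. Thus $E_0\to B$ is a proper local homeomorphism onto a ball, and so a homeomorphism. The point of $E_0$ over $y$ is $\widehat F(x_0)$ for some $x_0\in B(y,R)$. By connectedness, $\widehat F(B(y,2R))\subset E_0$. If $B_i$ meets $B(y,r)$, then $c_i\in B(y,2R)$, so the $i$th ball lies in $E_0$. This proves the claim.

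In case (i), the same argument with $\Omega=B=M$ shows that $\pi$ is a covering. It has one sheet, because $F_1$ lifts and is surjective on fundamental groups.

Choose $j$ with $\operatorname{dist}(y,y_j)<r/20$. We show that
$$
B(y,r/2)^*\subset W_j\subset B(y,\eta)^*. \tag{5}
$$
The second inclusion follows from (3). For the first, suppose $GH(x)\in B(y,r/2)$. If $x\in P$, put $x'=x$ and choose $i$ with $d_M(x,c_i)<s$. If $x\in U_i$, move $x$ radially by at most $8\varepsilon$ to a point $x'$ with $\operatorname{dist}(F(x'),y_i)\le r-8\varepsilon$.

In both cases a path as in (b) joins $x'$ to $c_i$ or to $\partial U_i$. Since $i$ is merged, $H(x')\in W_i$. By (3), $H(x')=\sigma_i(u)$ with $u$ within $2\varepsilon$ of $F(x')$. Hence $u\in B_i\cap B_j\cap B(y,r)$. Injectivity of $\pi$ gives $H(x')\in W_j$, and (b) gives $H(x)\in W_j$.

This proves (5), which shows that $Y^*$ is open. Also $\{y\}^*\ne\varnothing$, since $\deg(GH,T_j,y)=1$. The sets $W_j$ assigned to nearby values of $y$ therefore intersect. As $y$ ranges over a connected set $S$, their union is the required connected open set. ∎

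**Construction of the target.** Fix $R'\in[R/2,R)$ and put $\kappa=(R-R')/10$. Let $Y$ be as in case (ii), and write
$$
M_a=\{x\in M:\operatorname{dist}(x,\partial M)\ge aR\}.
$$
Choose finitely many charts $\mathbb R^d\to N$, whose images meet $M_9$ and have diameter less than $\kappa$, so that the images of $(-1,1)^d$ cover $M_9$. We call these images of $(-1,1)^d$ *cells*.

In each chart define, for $0\le t\le d$,
$$
\begin{aligned}
Q(t)&=\{u:\|u\|_\infty\le2d+2-t\},\\
Z_k(t)&=\{u\in Q(t):|u_i|\ge1+t\text{ for some }i>k\} &&(0\le k\le d),\\
Z_k^\pm(t)&=Z_{k+1}(t)\cup\{u\in Q(t):\pm u_{k+1}\ge1+t\} &&(0\le k<d).
\end{aligned}
$$
Each set shrinks into its interior as $t$ increases. Moreover,
$$
Z_k^+\cup Z_k^-=Z_k,\qquad Z_k^+\cap Z_k^-=Z_{k+1},\qquad Z_d=\varnothing .
$$
The set $Z_k^\pm(t)$ is a PL ball: it is a slab, or the product of a cube with a notched cube. By the PL annulus theorem (Rourke and Sanderson, 1972, Chapter 3),
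$$
A_k^\pm=Q(k+\tfrac13)\setminus\operatorname{int}Z_k^\pm(k+\tfrac23)\cong S^{d-1}\times[0,1].
$$

We obtain $F_0$ by modifying the identity on finitely many disjoint small balls, keeping their boundaries fixed. There are two kinds of modification.

*Bridges.* Consider each ordered pair of cells $b,b'$ containing points $y\in b$ and $y'\in b'$ with $\operatorname{dist}(y,y')\le2R'$. Fix such points, and let $z$ be their midpoint. In a small ball inside $B(z,\kappa)$, take concentric open balls $T\Subset U$. Map $\overline T$ homeomorphically onto the cube $Q(0)$ of $b$, and map $\partial U$ to $y'$. Extend by Tietze's theorem, with values in $\overline B(z,R'+\kappa)$.

*Pleats.* For each chart, each $k<d$ and each sign, take a shell $S^{d-1}\times[0,3]$ inside a small ball in the chart. Map its three consecutive subshells homeomorphically onto $A_k^\pm$. Levels $0,2$ go to the outer boundary and levels $1,3$ to the inner boundary. Extend with values in a closed ball of radius $\kappa$ containing the chart.

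Finally, push a thin collar of $\partial M$ slightly inward. Then $\operatorname{step}(F_0)\le R'+2\kappa$.

Choose $\eta<\kappa$ so that $B(y',3\eta)\subset b'$ for every bridge. Take it also so small that the finitely many inclusions of compact sets in open sets used below, within the charts, survive thickening by $3\eta$. Let $\mathcal V$ be given by Proposition B.1. Its members have step less than $R$.

**The folding layer.** Suppose $\Phi=g_L\cdots g_1\in\mathcal V$, with all steps at most $\delta<R$. Extend the layers to $N$, and split the composition after layer $\ell$. Alternative (I) holds for $\ell=0$. Alternative (II) holds for $\ell=L$, because then $G$ is the identity and $Y\subset\Phi(M)$ by degree.

Take the least $\ell\ge1$ for which (II) holds, and put
$$
H^-=g_{\ell-1}\cdots g_1|_M,\qquad g=g_\ell,\qquad H=gH^-,\qquad G=g_L\cdots g_{\ell+1}.
$$
Then $H^-$ satisfies (I) and $(H,G)$ satisfies (II). Stars refer to $(H,G)$ from now on.

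**Lemma B.2.** *Let $U$ be open with $\overline U\subset\operatorname{int}M$, and let $S\subset Y$ be connected with $\operatorname{dist}(S,F_0(\partial U))\ge2\eta$. Then $\deg(H,U,\cdot)$ is constant on $S^*$. It is $1$ if $\deg(F_0,U,\cdot)=1$ on $S$. It is $0$ if some point of $S$ is farther than $\eta$ from $F_0(\overline U)$.*

*Proof.* The set $(S^\eta)^*$ misses $H(\partial U)$, so constancy follows from (II). The first value follows from (2), since $GH$ and $F_0$ have the same degree over $S$. For the second, the nonempty set $\{y\}^*$ over such a point misses $H(\overline U)$. ∎

The bridges force the hidden representation to bring cells together.

**Lemma B.3.** *If $(b,b')$ has a bridge, then every $p\in b^*$ is at distance at most $2\delta$ from some point of $b'^*$.*

*Proof.* If $G(p)\in B(y',3\eta)$, then $p\in b'^*$. Assume otherwise. Lemma B.2, applied to $T$ and $b$, gives $p=H(x)$ with $x\in T$. By (I),
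$$
\deg(H^-,U,H^-(x))=1 .
$$
Let $S$ be the radial geodesic from $G(p)$, directed away from $y'$, to the sphere of radius $3R$ about $y'$. It lies in $Y$, and $F_0(\overline U)\subset B(y',2R)$. Lemma B.2 gives
$$
\deg(H,U,H(x))=0 .
$$
Hence, along the short geodesic homotopy $H_t$ from $H^-$ to $H$, we have $H_t(x)=H_t(x')$ for some $t$ and some $x'\in\partial U$. The point $H(x')$ lies in $b'^*$ and is at distance at most $2\delta$ from $p$. ∎

The pleats will show that the sets $b^*$ are small.

**Lemma B.4.** *Fix a chart, $k<d$ and a sign. Let $O=B(p_0,a)$ and $O^+=B(p_0,a+2\delta)$, with $a+2\delta<(2d+1)R$. Then inclusion induces the zero map*
$$
\mathsf H_k\bigl(O\setminus Z_k^\pm(k)^*,\,O\setminus Q(k)^*\bigr)\longrightarrow
\mathsf H_k\bigl(O^+\setminus Z_k^\pm(k+1)^*,\,O^+\setminus Q(k+1)^*\bigr).
$$

*Proof.* In the corresponding pleat, let $U=S^{d-1}\times(1,3)$, $U'=S^{d-1}\times(0,2)$ and $T=U\cap U'$. Put $V=[U]_{H^-}$ and $V'=[U']_{H^-}$. The position of $A_k^\pm$ gives
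$$
g(\partial V)\subset Z_k^\pm(k)^*,\qquad g(\overline V)\subset Q(k)^*, \tag{6}
$$
$$
g(\partial V')\cap Q(k+1)^*=\varnothing,\qquad g(\overline{V'})\cap Z_k^\pm(k+1)^*=\varnothing. \tag{7}
$$
The closure $S$ of $Q(k+1)\setminus Z_k^\pm(k)$ is a box in the interior of $A_k^\pm$. Let $q\in S^*$. By (I), the sets $V\cap V'$ and $[T]_{H^-}$ agree near $g^{-1}(q)$. Formula (2) and Lemma B.2 therefore give
$$
\deg(g,V\cap V',q)=\deg(H,T,q)=1,\qquad q\in S^*. \tag{8}
$$

By Thom's theorem, every mod $2$ homology class of a pair is represented by a map from a compact smooth manifold with boundary (Conner and Floyd, 1964). Represent the given class by
$$
f:(\Sigma,\partial\Sigma)\to\bigl(O\setminus Z_k^\pm(k)^*,\,O\setminus Q(k)^*\bigr).
$$
Keeping all sets fixed, perturb $f$ and $g$ to be smooth and transverse. Conditions (6)–(8) persist. Since $f(\Sigma)$ is compact in $O$, slightly decreasing $a$ absorbs the change in the step of $g$.

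By (6),
$$
\Sigma'=\{(u,p)\in\Sigma\times V:f(u)=g(p)\}
$$
is a closed $k$-manifold. Its projection to $N$ lies in the ball $O'=B(p_0,a+\delta)$, and represents zero in $\mathsf H_k(O')$.

For $k=0$, this last assertion requires that $\Sigma'$ have an even number of points. Points of $f(\Sigma)$ outside $Q(0)^*$ contribute nothing. At the remaining points, $\deg(g,V,\cdot)=\deg(H,U,\cdot)=0$, by Lemma B.2 applied to the box $Q(0)\setminus Z_0^\pm(0)$.

By (7), $K=V'\cap g^{-1}(Q(k+1)^*)$ is compact. Apply to $[\Sigma']$ the maps
$$
\mathsf H_k(O')\to\mathsf H_k(O',O'\setminus K)\cong\mathsf H_k\bigl(O'\cap V',(O'\cap V')\setminus K\bigr),
$$
followed by $g_*$. By (7), the result lies in the target group of the lemma, and it is zero.

On the other hand, the result is the image of the part of $\Sigma'$ with $p\in V\cap V'$, under $(u,p)\mapsto f(u)$. By (8), this part projects to $\Sigma$ with degree $1$ at every point of $f^{-1}(Q(k+1)^*)$. So the result equals $f_*[\Sigma,\partial\Sigma]$. ∎

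**Lemma B.5.** *Every cell satisfies $\operatorname{diam}b^*\le2d\delta$.*

*Proof.* Fix $p_0\in b^*$ and a small $\theta>0$. Put $O_k=B(p_0,\theta+2k\delta)$. We construct classes
$$
\gamma_k\in\mathsf H_k\bigl(O_k\setminus Z_k(k)^*,\,O_k\setminus Q(k)^*\bigr)
$$
such that $G_*\gamma_k\ne0$ in $\mathsf H_k(Y\setminus Z_k(k),Y\setminus Q(k))$. Here $G_*$ is defined by first excising to the open set $Y^*$.

Since $Q(0)\setminus Z_0(0)=b$, we may take $\gamma_0=[p_0]$. Given $\gamma_k$, include it in
$$
\mathsf H_k\bigl(O_{k+1}\setminus Z_k(k+1)^*,\,O_{k+1}\setminus Q(k+1)^*\bigr).
$$
Its $G_*$-image remains nonzero by Alexander duality, because $(Q(k+1),Z_k(k+1))\subset(Q(k),Z_k(k))$ is a homotopy equivalence of pairs. By Lemma B.4, the class vanishes when $Z_k$ is replaced by either $Z_k^+$ or $Z_k^-$. The relative Mayer–Vietoris sequence expresses it as the boundary of a class $\gamma_{k+1}$. By naturality, $G_*\gamma_{k+1}\neq0$.

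Finally, $G_*\gamma_d\ne0$ in $\mathsf H_d(Y,Y\setminus Q(d))\cong\mathsf H_d(Y,Y\setminus\{0\})$. Hence $\gamma_d$, viewed in $\mathsf H_d(N,N\setminus Q(d)^*)$, has local multiplicity $1$ at some point of $\{0\}^*$. Its multiplicity is locally constant on $Q(d)^*$ and vanishes outside $O_d$. By (II), $b^*$ lies in a connected subset of $Q(d)^*$. Thus $b^*\subset O_d$. Now let $\theta\downarrow0$. ∎

*Proof of Theorem 2.1.* Let $\rho$ retract the $(2d+1)R$-neighbourhood of $M$ onto $M_{10}$ along normals to $\partial M$. If $M$ is closed, $\rho$ is the identity. For small $R$, it multiplies lengths by at most $1+C_1R\le2$.

Give $M_{10}$ its path metric. It is uniformly bi-Lipschitz to $M$. So there is $r_0>0$, independent of $R$, such that every subset of diameter less than $r_0$ is contractible in $M_{10}$.

Put $\psi=\rho H|_{M_{10}}$. Applying $\rho$ to the geodesic homotopies of the layers shows that $\psi$ is homotopic to the identity.

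Let $x,x'\in M_{10}$ be at distance $l$. Then $GH(x)$ and $GH(x')$ are joined in $M_9$ by a path of length at most $l+2R$. Cut it into $n\le l/(2R')+3$ pieces of length at most $2R'$, and choose cells containing their endpoints. Apply Lemma B.3 $n$ times and Lemma B.5 once. This joins $H(x)$ to $H(x')$ by a broken geodesic of length at most $2n\delta+2d\delta$, lying in the domain of $\rho$. Hence
$$
d_{M_{10}}(\psi(x),\psi(x'))\le\lambda l+C_2R,\qquad \lambda=(1+C_1R)\frac\delta{R'},\quad C_2=4d+12 .
$$
Suppose $\lambda<1-C_2R/r_0$. Then
$$
\limsup_{m\to\infty}\operatorname{diam}\psi^m(M_{10})\le \frac{C_2R}{1-\lambda}<r_0 .
$$
Some iterate of $\psi$ is therefore null-homotopic, so $M$ is contractible. This contradicts the hypothesis, and we conclude that
$$
\delta\ge R'\,\frac{1-C_2R/r_0}{1+C_1R}.
$$
With $R'=R-R^2$, this gives $\delta>R-CR^2$ for a constant $C$ depending only on $M$. The first assertion follows.

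Now let $M$ be closed with infinite fundamental group. Lift the layers to the universal cover so that each moves points by at most $\delta$. This gives lifts $\widetilde H^-$ and $\widetilde H$. Choose the lift $\widetilde G$ for which $\widetilde G\widetilde H$ moves points by less than $R$. Since $\widetilde H$ is onto, $\widetilde G$ moves points by at most $R+L\delta$.

All of these maps, and the lifted layers, cover homotopy equivalences. They are therefore injective on each fibre of the covering. Let $\widetilde U$ be a lift of the closed ball $\overline U$ of a bridge. The set $\widetilde G\widetilde H(\widetilde U)$ lies in a ball of radius $2R$, so it projects injectively. Hence $\widetilde H^-(\widetilde U)$ and $\widetilde H(\widetilde U)$ also project injectively, and the two degrees in Lemma B.3 are unchanged upstairs.

The proof of that lemma now applies in the cover. If lifted cells $\tilde b,\tilde b'$ contain points at distance at most $2R'$, then every point of $\widetilde G^{-1}(\tilde b)$ is at distance at most $2\delta$ from a point of $\widetilde G^{-1}(\tilde b')$. The cover is noncompact, so it contains a minimizing geodesic of length $2nR'$ for every $n$. Following this geodesic gives
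$$
2nR'\le2n\delta+2(R+L\delta)+2\kappa .
$$
Letting $n\to\infty$ yields $\delta\ge R'$. Given $\delta<R$, it therefore suffices to choose $R'>\delta$. ∎

### B.2 Proof of Corollary 2.2

Let $\alpha>0$ be the reach of $M$. Suppose $\|v\|\le h<\alpha$ and $y=P_M(x+v)$. The vector $w=x+v-y$ is a proximal normal at $y$ of length at most $h$. The prox-regularity inequality gives
$$
\|x-y\|^2-h\|x-y\|\le\langle w,x-y\rangle\le\frac h{2\alpha}\|x-y\|^2 .
$$
Thus $\|x-y\|\le h+O(h^2)$. Since $d_M(x,y)\le\|x-y\|+O(\|x-y\|^2)$, a projected layer has step at most $h+O(h^2)$. An exponential layer has step at most $h$. For large $C'$, all networks with increments bounded by $R-C'R^2$ therefore lie in $\mathcal N_{R-CR^2}$.

Conversely, each $F\in\mathcal V$ is a projected layer with increment $F(x)-x$. If $M$ is closed, it is also an exponential layer with increment $\log_xF(x)$. Both increments have norm less than $R$. A sufficiently close neural increment gives a one-layer network in the open set $\mathcal V$. ∎

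### B.3 Proof of Theorem 2.3

By PL approximation and general position, maps with finite fibres are dense in $\mathcal I$. Fix such a map $F_0$. Each $x$ has an open neighbourhood $U$ of diameter less than $\eta$ with $F_0(x)\notin F_0(\partial U)$. By compactness, for all sufficiently small $\eta'<\eta$, every $x$ has such a neighbourhood with
$$
\operatorname{dist}(F_0(x),F_0(\partial U))>3\eta' .
$$

Apply Proposition B.1(i) with $\eta'$. Suppose (I) holds and $H(x')=H(x)$. Then $F_0(x')$ is within $2\eta'$ of $F_0(x)$, so (I) applies to both points and gives $x'\in U$. This is alternative 1. If (II) holds, note that $H$ has odd degree and is therefore onto. Hence $S^*=G^{-1}(S)$, and alternative 2 follows. Let $\mathcal G_\eta$ be the union of the resulting sets $\mathcal V$ over all $F_0$ and $\eta'$.

By Baire's theorem, $\bigcap_n\mathcal G_{1/n}$ is dense in $\mathcal I$. For a factorization of one of its members, one alternative holds for infinitely many $n$. In the first case $H$ is injective, and hence a homeomorphism. In the second, every neighbourhood of $G^{-1}(y)$ contains a connected set containing $G^{-1}(y)$. This compact fibre is then connected. ∎

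### B.4 Proof of Proposition 2.4

The set $\overline{\mathcal N_\delta}$ is closed under composition. So it suffices to show that $\mathcal N_\delta$ contains each piecewise linear layer $g$ of step less than $\pi$ with no constant pieces. Such a map has degree one, and its lift has *drop*
$$
\max_{x\le y}\bigl(g(x)-g(y)\bigr)<2\pi .
$$
We treat all piecewise linear degree-one maps with no constant pieces and drop less than $2\pi$, by induction on the number of turning points. If there are none, $g$ is a homeomorphism isotopic to the identity, and we subdivide the isotopy.

Otherwise choose a maximal monotone arc of least height $a$. Extend it at each end by an arc of height $a$, obtaining a zigzag on an arc $J$. This arc is proper. That is clear if there are at least four turning points. If there are two, the other monotone arc has height $a+2\pi>2a$.

Let $g'$ have affine lift on $J$ and equal $g$ elsewhere. It has two fewer turning points and no larger drop. Moreover, $g=g'\circ z$, where $z$ maps $J$ to itself and fixes the complement. Conjugating $z$ by an orientation-preserving homeomorphism that makes $J$ short gives a layer of step at most $\delta$. Hence $z\in\mathcal N_\delta$, which completes the induction. ∎

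### B.5 Proof of Theorem 3.1

A *$\tau$-chain* is a sequence of topological embeddings $e_0=\mathrm{id},e_1,\dots,e_n:M\to M$ such that consecutive terms are within $\tau$ and $\operatorname{diam}e_n(M)<\tau$. Given a $\tau$-chain, any $F\in C(M,M)$ factors as
$$
F=(e_0e_1^{-1})\cdots(e_{n-1}e_n^{-1})\,(e_nFe_n^{-1})\,(e_ne_{n-1}^{-1})\cdots(e_1e_0^{-1}).
$$
Each factor is defined on a compact subset of $M$ and moves points by at most $\tau$. Extend it as in Appendix A and retract onto $M$. For small $\tau$, this gives layers of step at most $\delta$.

It therefore suffices to construct $\tau$-chains for arbitrarily small $\tau$. On a ball, subdivide the radial shrinking. This covers $d\le3$, using the Poincaré conjecture for $d=3$. For $d\ge5$ we use the following published results.

- A compact contractible $d$-manifold is a union of two $d$-balls along a contractible $(d-1)$-dimensional submanifold of their boundaries (Ancel and Guilbault, 1995, Theorem 1).
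- The product of $\mathbb R$ with the open cone on a homology sphere is a manifold. This is the Cannon–Edwards double suspension theorem (Cannon, 1979).
- A proper cell-like map between boundaryless $d$-manifolds can be approximated by homeomorphisms within any positive continuous error function (Siebenmann, 1972). Letting the error tend to zero at the frontier, one can make it a homeomorphism over an open subset of the target without changing it elsewhere.
- A homotopy sphere of dimension at least four is homeomorphic to a sphere (Newman, 1966; Freedman, 1982). A bicollared $(d-1)$-sphere in $S^d$ bounds two balls (Brown, 1960).

**Step 1: compress $M$ into two small balls and a tube.** Write $M=B_0\cup B_1$ as in the first result, with $K=B_0\cap B_1$. Then $\operatorname{int}M\cap\partial B_i\subset\operatorname{int}K$. Let $\varrho\in[0,1]$ be the radial coordinate on each ball. Put $u=\varrho-1$ on $B_0$ and $u=1-\varrho$ on $B_1$. Choose $\beta\in(0,1/10)$ so that each of the balls $\{\pm u\ge1-5\beta\}$ has diameter less than $\tau$. Let $I=[-1+3\beta,1-3\beta]$, and let $c:\mathbb R\to I$ be the nearest-point map.

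Push $M$ into its interior along a collar. Remove a thin collar from $K$ to obtain a copy $K_1\subset\operatorname{int}K$, with bicollared boundary, whose interior contains the intersection of the pushed image with $K$. The radii ending on $K_1$ form a product $K_1\times(-1,1)$ with last coordinate $u$. Put
$$
\mathcal T=\operatorname{int}K_1\times(-1,1),\qquad P=\{|u|\ge1-\beta\}\cup\bigl(K_1\times(-1,1)\bigr).
$$
On the part of the pushed image outside $\mathcal T$, the coordinate $\varrho$ is bounded away from $1$. For large $t$, the isotopy $\varrho\mapsto\varrho^t$ therefore carries that image into $\{|u|>1-\beta\}\cup\mathcal T$. Call the resulting embedding $e$. It is joined to the identity by a path of embeddings.

**Step 2: compress the tube toward an arc.** Collapse a smaller copy of $K_1$, the complement of a collar, to a point. This turns $\operatorname{int}K_1$ into the open cone $X$ on the homology sphere $\partial K$. It gives a proper cell-like map of manifolds $\mathcal T\to X\times(-1,1)$ preserving $u$.

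Make this map a homeomorphism over $\{|u|>1-3\beta\}$, and call the result $q$. Then modify $q$ over $\{|u|<1-2\beta\}$ to obtain a homeomorphism $h$. Let each modification change $u$ by less than $\beta$. Note that $c\circ u\circ q=c\circ u$, and that $h=q$ at points of $\mathcal T$ with $|u|\ge1-\beta$.

Let $o$ be the cone point. Define
$$
\zeta(v)=h^{-1}(o,v)\quad(v\in I),\qquad w=c\circ u\circ h,
$$
extending $w$ by constants over the two end balls $\{|u|\ge1-\beta\}$.

Choose a continuous $\chi:(-1,1)\to[0,1]$ equal to $1$ on $I$ and to $0$ for $|v|\ge1-2\beta$. For $0\le t<1$, conjugate the cone scaling
$$
(z,v)\mapsto\bigl((1-t\chi(v))z,\,v\bigr)
$$
by $h$, and extend by the identity over the end balls. Call the result $\Lambda_t$. The maps $\Lambda_te$ form a path of embeddings starting at $e$. For $t$ near $1$, the map $\Lambda_te$ is within $2\tau$ of $\zeta\circ w\circ e$. Indeed, the limit equals this map where $u\circ h\circ e\in I$. Elsewhere both values lie in the same ball $\{\pm u\ge1-5\beta\}$.

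**Step 3: straighten the tube in Euclidean space.** Both $P$ and $K_1$ are compact contractible manifolds. Their doubles are homotopy spheres, and hence spheres. The double of $P$ contains the product of the double of $K_1$ with $I$, which is a copy of $S^{d-1}\times I$ with bicollared ends. Its two complementary pieces are balls.

Delete an arc $\{z\}\times I$, with $z$ in the interior of the mirror copy of $K_1$. What remains is $\mathbb R^{d-1}\times I$ with a half-space attached at each end. This gives an embedding
$$
\iota:P\to\mathbb R^{d-1}\times\mathbb R,\qquad c\circ\iota_d=c\circ u,
$$
where $\iota_d$ is the last coordinate.

With $\zeta$ now fixed, repeat the modification of $q$ in Step 2 with a much smaller error, obtaining a homeomorphism $h'$. The map $j=h'^{-1}h$ is the identity where $|u|\ge1-\beta$, so it extends over the end balls. Since
$$
w=c\circ u\circ h'\circ j,\qquad c\circ u\circ j=c\circ u\circ q\circ j,
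$$
we can choose $h'$ so that $\zeta\circ c\circ\iota_d\circ j$ is within $\tau$ of $\zeta\circ w$.

**Step 4: pass to a tame tube and shrink it.** Approximate $\zeta$ by a smooth embedded arc in $\operatorname{int}M$. A thin tubular neighbourhood of a slight extension of this arc gives an embedding $\nu:\mathbb R^{d-1}\times\mathbb R\to\operatorname{int}M$ with $\nu(z,v)$ within $\tau$ of $\zeta(c(v))$.

The embedding $\nu\iota je$ is within $2\tau$ of $\zeta\circ w\circ e$, and hence within $4\tau$ of $\Lambda_te$ for $t$ near $1$. Finally, the embeddings
$$
x\mapsto\nu\bigl(a\,\iota je(x)\bigr),\qquad 0<a\le1,
$$
shrink its image toward a point as $a\downarrow0$. Subdividing the paths of embeddings, and inserting the single jump from $\Lambda_te$ to $\nu\iota je$, gives a $4\tau$-chain. Since $\tau$ was arbitrary, the theorem follows. ∎
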